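# Spectral Method Approximation of Periodic Three-Dimensional Navier–Stokes Control Problems with $H^1$-Norm State Constraint: Exponential Convergence without Gronwall Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for the unsteady Navier–Stokes equations on the three-dimensional torus, with a control acting on the whole domain and an $H^1$-norm bound on the velocity at every time. The data are analytic in space, the force is Lipschitz in time, and the initial velocity satisfies the bound strictly. No smallness or second-order condition is assumed. We prove that the optimal states, and all stationary points of the Fourier–Galerkin approximations, are analytic in a strip whose width is independent of the degree and of the time horizon. The globally optimal cost per unit time then converges exponentially in the degree and quadratically in the time step, with constants that are polynomial in the Reynolds number and independent of the horizon. After an arbitrarily small random perturbation of the target, the optimal control is unique with high probability, and its spectral approximations converge exponentially with a constant that is polynomial in the Reynolds number and the horizon. For unperturbed data we obtain exponentially small backward errors. For planar flows, the a priori estimates in space also hold without the state constraint.

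**AMS subject classifications:** 49M25, 65M15, 65M70, 76D05, 76D55

**Key words:** Optimal control, state constraint, Navier–Stokes equations, analyticity, spectral method.

## 1. Introduction

Flow control seeks to steer a fluid towards a prescribed motion at small cost, often while keeping the velocity gradient moderate. For unsteady three-dimensional flows such a restriction has a second meaning, since a bound on the $H^1$-norm at every time keeps the solution strong. Existence and optimality conditions for three-dimensional control problems can be found in [7, 15], and for problems with state constraints in [21, 26]. Feedback laws that preserve an enstrophy bound are constructed in [3].

The numerical analysis is much less complete. The error estimates of [6, 11] concern two-dimensional flows without state constraints, near a local solution that satisfies a second-order sufficient condition. Global minimizers of semilinear elliptic problems are treated in [1] under a smallness condition on the co-state. For a linear state constraint imposed at every time, [19] proves the order $k^{1/2}+h$, up to a logarithm, for the transient Stokes equations. It also notes the lack of error estimates in the literature on state-constrained Navier–Stokes problems. A further obstacle is that the usual stability argument, based on Gronwall's inequality, produces constants that grow exponentially with the Reynolds number and the time horizon (see [18]).

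Spectral methods for constrained control problems were analyzed in [9]. Chen and Huang [8] considered the stationary two-dimensional Stokes equations with an $H^1$-norm state constraint. They proved algebraic rates under assumed Sobolev regularity and observed spectral accuracy in a smooth example. They also pointed out that constraints usually limit the regularity on which this accuracy depends. Their work raises the question of whether spectral accuracy survives the $H^1$-norm constraint for nonlinear unsteady flows, at large Reynolds number and over long times.

We answer this question for the periodic three-dimensional Navier–Stokes equations. The control is unconstrained and acts on the whole domain, as in [8], and the state constraint is $\|\nabla y(t)\|\le d$. The data are analytic in space, the force is Lipschitz in time, and the initial velocity is strictly feasible. Let $\nu$ be the viscosity, $T\ge1$ the horizon, $N$ the degree and $\tau$ the time step. We obtain the following results.

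1. Every optimal state and every discrete stationary point is analytic with a radius $\rho$ independent of $N$ and $T$. For fixed data and small $\nu$, $\rho$ can be taken proportional to $\nu^2/d^2$ (Theorem 2.1).
2. The globally optimal costs satisfy
$$|J^*-J^*_{N,\tau}|\le CT\big(e^{-\rho N/2}+\tau^2\big),$$
where $C$ is polynomial in $1/\nu$ and the other parameters, and independent of $T$ (Theorem 3.1).
3. Let the target be perturbed at random, by an amount $\sigma$, in a suitable finite-dimensional space. With probability at least $1-\beta$, the optimal control is unique and its spectral approximations have error at most $CT^{9/4}(\sigma\beta)^{-1/2}e^{-\rho_*N/4}$. Here $1/\rho_*$ is polynomially bounded and independent of $T$ (Theorem 3.2).
4. Without any perturbation, every stationary point of the spectral problem is an exact stationary point for exponentially close data. A corresponding statement holds for global minimizers (Theorems 4.1 and 4.2).

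We know of no earlier convergence rate for state-constrained control of unsteady three-dimensional Navier–Stokes flow. On the other hand, the works [6, 19] allow no-slip walls and control constraints, which we do not treat.

The main step is a maximum principle. We write the forward-backward optimality system as one equation of second order in time, and show that the square of an analytic norm of the state is strictly convex in time whenever that norm lies between $2d$ and $3d$. The constraint forces any such excess into high frequencies, and its multiplier has a favorable sign. Stability of the flow is never used.

Several ingredients are known. The analytic norms are those of Foias and Temam [14], and their use for Galerkin convergence appears in [12]. Convexity of a squared norm is a classical device for ordinary boundary value problems [17]. The regularity of multipliers of first-order state constraints goes back to Hager [16]; see also [13]. We eliminate the control as in minimum action methods [25]. The perturbation argument is a quantitative form of generic quadratic growth [4], in the spirit of the isolation lemma [23] and of smoothed analysis [24].

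Throughout, $c$ denotes an absolute constant. The letter $C$ denotes a constant bounded by a fixed polynomial in the parameters $\nu^{\pm1},\alpha^{\pm1},d^{\pm1},\gamma^{-1},D,\rho^{-1}$ of Section 2. It never depends on $N$, $\tau$ or $T$. Section 2 contains the optimality conditions and the regularity theory. A priori and a posteriori error estimates follow in Sections 3 and 4, and Section 5 concludes the paper.

## 2. Optimality conditions and regularity

In this section we state the problem and its approximation, and prove the regularity on which the error estimates rest. Let $\Omega=(\mathbb R/2\pi\mathbb Z)^3$ with normalized measure. Let $H$ be the space of real, divergence-free fields in $L^2(\Omega)^3$ with zero mean, and $\mathcal P$ the orthogonal projection onto $H$. Put $A=-\Delta$ and $\Lambda=A^{1/2}$. For $v=\sum_{k\ne0}v_ke^{ik\cdot x}$, define
$$\|v\|_{s,r}^2=\sum_{k\neq0}|k|^{2s}e^{2r|k|}|v_k|^2,\qquad \|v\|_s=\|v\|_{s,0},\qquad \|v\|=\|v\|_0 .$$
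These norms increase with $s$ and $r$, and $\|v\|_1=\|\nabla v\|$ serves as the $H^1$-norm. We write $B(y,v)=\mathcal P(y\cdot\nabla)v$ and $B(y)=B(y,y)$. The derivative of $B$ and its adjoint are
$$B'(y)v=B(y,v)+B(v,y),\qquad B'(y)^*v=-\mathcal P\big[(\nabla v+\nabla v^{\top})y\big].$$
The norm and inner product of $L^2(0,T;H)$ carry the subscript $Q$. The state space is $Y=H^1(0,T;H)\cap L^2(0,T;D(A))$, with
$$\|y\|_Y^2=\|y'\|_Q^2+\|Ay\|_Q^2+\max_t\|y(t)\|_1^2 .$$

Given $\nu,\alpha,d>0$, an initial velocity $y_0$, a force $f$ and a target $z$, we consider the following problem (OCP): find $(y,u)\in Y\times L^2(0,T;H)$ solving
$$
\begin{aligned}
&\min\ \tfrac12\|y-z\|_Q^2+\tfrac\alpha2\|u\|_Q^2,\\
&y'+\nu Ay+B(y)=f+u,\qquad y(0)=y_0,\qquad \|y(t)\|_1\le d\quad\forall\,t\in[0,T].
\end{aligned}\tag{2.1}
$$
For an integer $N\geq1$, let $P_N$ be the projection onto the modes $|k|\le N$, and let $P_N^\perp=I-P_N$. The Fourier–Galerkin approximation $(\mathrm{OCP})_N$ minimizes the same functional under the projected state equation. The state determines the control, so this problem reads
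$$J_N^*=\min_{y\in K_N}J_N(y),\qquad J_N(y)=\tfrac12\|y-z\|_Q^2+\tfrac\alpha2\|U_N(y)\|_Q^2, \tag{2.2}$$
where
$$
\begin{aligned}
U_N(y)&=y'+\nu Ay+P_N(B(y)-f),\\
K_N&=\{y\in Y:\ y=P_Ny,\ y(0)=P_Ny_0,\ \|y(t)\|_1\le d\ \ \forall\,t\}.
\end{aligned}
$$
The case $N=\infty$, $P_\infty=I$, is (OCP), and we then omit the index. A *solution* always means a global minimizer. We call $y\in K_N$ *stationary* if $J_N'(y)(w-y)\ge0$ for all $w\in K_N$. Since $K_N$ is convex, every local minimizer is stationary.

**Lemma 2.1.** *There is an absolute constant $c_1$ such that, for all $r\ge0$,*
$$\|B(y,v)\|_{0,r}+\|B(v,y)\|_{0,r}+\|B'(y)^*v\|_{0,r}\le c_1\|y\|_{1,r}^{1/2}\|y\|_{2,r}^{1/2}\|v\|_{1,r},$$
$$\|B(y)\|_{1,r}\le c_1\|y\|_{1,r}^{1/2}\|y\|_{2,r}^{3/2}.$$

*Proof.* Associate with $v$ the scalar function $v^\sharp=\sum e^{r|k|}|v_k|e^{ik\cdot x}$, so that $\|v^\sharp\|_s=\|v\|_{s,r}$. Using $|j+l|\le|j|+|l|$ and comparing Fourier coefficients, we get
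$$\|B(y,v)\|_{0,r}\le\|y^\sharp\Lambda v^\sharp\|_{L^2},\qquad \|B'(y)^*v\|_{0,r}\le2\|y^\sharp\Lambda v^\sharp\|_{L^2},$$
$$\|B(y)\|_{1,r}\le\|(\Lambda y^\sharp)^2\|_{L^2}+\|y^\sharp\Lambda^2y^\sharp\|_{L^2}.$$
The lemma follows from Hölder's inequality and the Agmon and Sobolev inequalities
$$\|y^\sharp\|_{L^\infty}+\|\Lambda y^\sharp\|_{L^3}\le c\|y^\sharp\|_1^{1/2}\|y^\sharp\|_2^{1/2},\qquad \|v^\sharp\|_{L^6}\le c\|v^\sharp\|_1.\qquad\square$$

Fix $c_0=\min\{1/14,\ 1/(4500c_1^2)\}$.

**Assumption 2.1.** We have $T\ge1$, $y_0\in H$, $\gamma:=d-\|y_0\|_1>0$, $f\in W^{1,\infty}(0,T;H)$ and $z\in L^\infty(0,T;H)$. The numbers $D,\rho>0$ satisfy, for almost every $t$,
$$\max\{\|y_0\|_{2,\rho},\ \|f(t)\|_{2,\rho},\ \|f'(t)\|_{0,\rho},\ \|z(t)\|_{0,\rho}\}\le D, \tag{2.3}$$
$$\rho\le c_0\min\Big\{\frac{\nu^2}{d^2},\ \frac dD,\ \nu\sqrt{\frac d{D_1}}\Big\},\qquad D_1=(1+\nu+\alpha^{-1})D. \tag{2.4}$$

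**Remark 2.1.** Condition (2.4) does not restrict the data. If (2.3) holds with some radius $\rho_0$, take for $\rho$ the smaller of $\rho_0$ and the bound in (2.4). Then $1/\rho$ is polynomially bounded in $1/\rho_0$ and the other parameters.

Two simple facts will be used repeatedly. If $\|y\|_1,\|w\|_1\le d$ and $h=w-y$, then $B(w)-B(y)=B(w,h)+B(h,y)$, and hence
$$\|B(w)-B(y)\|\le2c_1d\,\|h\|_1^{1/2}\|h\|_2^{1/2}. \tag{2.5}$$
For $h\in Y$ we have
$$\int_0^t\|h'+\nu Ah\|^2=\int_0^t\big(\|h'\|^2+\nu^2\|Ah\|^2\big)+\nu\|h(t)\|_1^2-\nu\|h(0)\|_1^2. \tag{2.6}$$
On $K_N$ we have $\|B(y)\|\le c_1d^{3/2}\|y\|_2^{1/2}$. Thus (2.6) shows that the sublevel sets of $J_N$ in $K_N$ are bounded in $Y$, uniformly in $N$. The embedding $Y\subset L^2(0,T;D(\Lambda))$ is compact, so (2.5) allows us to pass to weak limits in $B$. The direct method therefore gives a solution of $(\mathrm{OCP})_N$ for every $N\le\infty$. This argument only needs $f,z\in L^2(0,T;H)$.

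We next derive the optimality conditions. Let $N<\infty$, let $y$ be stationary, and put $u=U_N(y)$. Then $y$ minimizes the linear functional $J_N'(y)$ over $K_N$, and the constant function $P_Ny_0$ is a Slater point. By the multiplier theorem for convex problems [22, §8.3], there is a finite measure $\mu\ge0$ on $[0,T]$, concentrated on $\{t:\|y(t)\|_1=d\}$, such that
$$J_N'(y)h+\alpha\int_{[0,T]}(Ay,h)\,d\mu=0 \tag{2.7}$$
for all $h=P_Nh\in Y$ with $h(0)=0$. Hence $u$ has bounded variation, and
$$u'=\nu Au+P_NB'(y)^*u+\alpha^{-1}(y-P_Nz)+\mu Ay\quad\text{in }(0,T), \tag{2.8a}$$
$$u(T-)=-\mu(\{T\})Ay(T). \tag{2.8b}$$
Differentiate the state equation and insert (2.8a). The terms $\nu Ay'$ cancel, and we obtain, in the sense of measures,
$$y''=F+\mu Ay, \tag{2.9}$$
where
$$F=\nu^2A^2y+\alpha^{-1}y+P_N\big[\nu AB(y)-B'(y)y'+B'(y)^*u+g\big],\qquad g=f'-\nu Af-\alpha^{-1}z .$$

The next lemma is the central estimate of the paper.

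**Lemma 2.2.** *Let Assumption 2.1 hold, with the bound on $z$ relaxed to $\|z(t)\|_{0,\rho}\le2D$. If $N<\infty$ and $y$ is a stationary point of $(\mathrm{OCP})_N$, then*
$$\|y(t)\|_{1,\rho}\le2d\qquad\forall\,t\in[0,T].$$

*Proof.* The function $M(r)=\max_t\|y(t)\|_{1,r}$ is continuous because $N<\infty$, and $M(0)\le d$. Suppose that $M(\rho)>2d$. Then there is $r\in(0,\rho]$ with $2d<M(r)<3d$. Put
$$X_j(t)=\|y(t)\|_{j,r},\qquad W=Ae^{2r\Lambda},\qquad G=\tfrac12X_1^2=\tfrac12(Wy,y),$$
and let $G$ attain its maximum at $t_0$. Since $e^x\le1+xe^x$, we have $X_1(0)\le d+\rho D\le2d$, so $t_0>0$. We work in a neighborhood of $t_0$ in $(0,T]$ on which $2d\le X_1\le3d$.

*Step 1: the excess lies at high frequencies.* For $|k|\le1/(3r)$ we have $e^{2r|k|}\le2$. By the state constraint, these modes contribute at most $2d^2\le X_1^2/2$ to $X_1^2$. Therefore $X_2^2\ge X_1^2/(18\rho^2)$. With $Z=X_2^2/X_1$, this and the Cauchy–Schwarz inequality give
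$$\frac{X_1}{X_2}\le5\rho,\qquad \frac{d}{9\rho^2}\le Z\le X_3 .$$
Set $\Gamma=c_1X_1^{1/2}X_2^{3/2}$. By (2.4) and the choice of $c_0$,
$$\Gamma=c_1X_1\Big(\frac{X_1}{X_2}\Big)^{1/2}Z\le3c_1d\sqrt{5\rho}\,Z\le\frac{\nu Z}{10}. \tag{2.10}$$
Moreover, $D_1\le c_0^2\nu^2d/\rho^2\le\nu^2Z/20$, so that
$$\|f\|_{1,r}\le\frac{D_1}{\nu}\le\frac{\nu Z}{10},\qquad \|g\|_{0,r}\le2D_1\le\frac{\nu^2Z}{10}. \tag{2.11}$$

*Step 2: there is no interior maximum.* Let $a=\|y'\|_{1,r}$. The state equation and (2.10)–(2.11) give
$$\|u\|_{1,r}\le a+\nu X_3+\Gamma+\|f\|_{1,r}\le a+\tfrac65\nu X_3 .$$
By (2.9), $G''=a^2+(F,Wy)+\mu X_2^2$. We discard the nonnegative terms $\mu X_2^2$ and $\alpha^{-1}X_1^2$, and apply Lemma 2.1:
$$
\begin{aligned}
G''&\ge a^2+\nu^2X_3^2-\nu\Gamma X_3-\Gamma a-\Gamma\|u\|_{1,r}-\|g\|_{0,r}X_2\\
&\ge a^2-\tfrac15\nu X_3a+\Big(1-\tfrac1{10}-\tfrac{3}{25}-\tfrac1{10}\Big)\nu^2X_3^2
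\ \ge\ \tfrac12\nu^2X_3^2 .
\end{aligned}
$$
Thus $G$ is strictly convex near $t_0$, which excludes $t_0<T$.

*Step 3: there is no terminal maximum.* If $t_0=T$, then (2.8b) gives $(u(T-),Wy(T))\le0$. By the state equation and (2.10)–(2.11),
$$G'(T-)\le-\nu X_2^2+(\Gamma+\|f\|_{1,r})X_1\le-\tfrac45\nu X_2^2<0 .$$
This contradicts the maximality of $G(T)$. $\square$

Reducing the radius gains derivatives at the price of powers of $1/\rho$. Together with Lemma 2.1, this shows that
$$\|y\|_{1,\rho}\le2d\quad\Longrightarrow\quad\|y\|_{4,\rho/2}+\|B(y)\|_{2,\rho/2}\le C. \tag{2.12}$$
We also note the tail estimate
$$\|P_N^\perp v\|_s\le e^{-rN}\|v\|_{s,r}. \tag{2.13}$$

**Lemma 2.3.** *Under the hypotheses of Lemma 2.2, the restriction of $\mu$ to $(0,T)$ has a density $m$, and for almost every $t$,*
$$m(t)+\|y''(t)\|+\|y'(t)\|_{2,\rho/5}+\|u(t)\|_{2,\rho/5}\le C .$$

*Proof.* Let $G_0=\frac12\|y\|_1^2$ and $S=\{t\in(0,T):\|y(t)\|_1=d\}$. By (2.9),
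$$G_0''=\|y'\|_1^2+(F,Ay)+\|Ay\|^2\mu .$$
At $t\in S$ the function $G_0$ is maximal, so $G_0'(t-)\ge0\ge G_0'(t+)$. But the jumps of $G_0'$ are nonnegative and can occur only in $S$. Hence $G_0'$ is continuous on $(0,T)$ and vanishes on $S$.

By the coarea formula, the derivative of a continuous function of bounded variation has no variation on a level set [2, Chapter 3]. The measure $G_0''$ therefore vanishes on $S$. Since $\|Ay\|\ge d$ on $S$, the measure $\mu$ has a density $m$ on $(0,T)$, and $0\le m\|Ay\|^2\le-(F,Ay)$ almost everywhere on $S$.

By (2.12), $\|u-y'\|_{2,\rho/2}\le C$. Lemma 2.1 and the definition of $F$ now give
$$m\|Ay\|\le\|F\|,\qquad \|y''\|\le2\|F\|\le C(1+\|y'\|_1). \tag{2.14}$$

Let $I\subset[0,T]$ be a unit interval and $t\in I$. For scalar $w\in H^2(I)$ and $0<\ell\le1$, the Sobolev inequality on a subinterval of length $\ell$ yields
$$|w'(t)|^2\le c\ell\int_I|w''|^2+c\ell^{-3}\int_I|w|^2 .$$
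Apply this to $y_k$ with $\ell=\delta b_k^{-2}$, where $b_k=|k|^2e^{\rho|k|/5}$ and $0<\delta\le1$. Multiply by $b_k^2$ and sum over $k$. Since $b_k^8\le C|k|^2e^{2\rho|k|}$, Lemma 2.2 and (2.14) show that the finite number $\Sigma=\sup_t\|y'(t)\|_{2,\rho/5}^2$ satisfies
$$\Sigma\le C\delta(1+\Sigma)+C\delta^{-3}.$$
Choosing $\delta=\min\{1,1/(2C)\}$ bounds $\Sigma$. The other bounds follow from (2.14) and the estimate of $u-y'$. $\square$

These lemmas lead to the regularity theorem.

**Theorem 2.1.** *Let Assumption 2.1 hold. Let $y$ be a stationary point of $(\mathrm{OCP})_N$ with $N<\infty$, or a solution of (OCP), and let $u$ be its control. Then*
$$\max_{t}\|y(t)\|_{1,\rho}\le2d,\qquad \operatorname*{ess\,sup}_t\big(\|u(t)\|_{2,\rho/5}+\|y'(t)\|_{2,\rho/5}+\|y''(t)\|\big)\le C .$$

*Proof.* It remains to treat a solution $y$ of (OCP). Put
$$\pi(w)=\frac{D}{4d}\|e^{-\rho\Lambda}(w-y)\|_Q^2,$$
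and let $w_N$ minimize $J_N+\pi$ over $K_N$. Then $w_N$ is stationary for $(\mathrm{OCP})_N$ with the target $z-\frac D{2d}e^{-2\rho\Lambda}(w_N-y)$. The norm $\|\cdot\|_{0,\rho}$ of this target is at most $2D$, so Lemmas 2.2 and 2.3 apply to $w_N$.

A subsequence of $w_N$ converges weakly in $Y$ to some $w\in K$, and $U_N(w_N)\rightharpoonup U(w)$ along it. Furthermore, $P_Ny\in K_N$ and
$$U_N(P_Ny)=P_NU(y)+P_N\big(B(P_Ny)-B(y)\big). \tag{2.15}$$
Hence $J_N(P_Ny)\to J(y)$ by (2.5). Lower semicontinuity gives $J(w)+\pi(w)\le J(y)$, and so $w=y$. The bounds pass to the weak limit. $\square$

## 3. A priori error estimates

In this section we estimate first the optimal cost and then the optimal control. We also discretize in time. Given a partition of $[0,T]$ with steps at most $\tau\le1$, let $K_{N,\tau}$ consist of the piecewise affine functions in $K_N$. By convexity, the state constraint need only be imposed at the nodes. The finite-dimensional problem $(\mathrm{OCP})_{N,\tau}$ is
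$$J^*_{N,\tau}=\min_{y\in K_{N,\tau}}J_N(y),$$
and the control associated with $y$ is again $U_N(y)$.

For $y,w\in K_N$, $N\le\infty$, put $h=w-y$ and $v=U_N(w)-U_N(y)$. Since $B$ is quadratic, we have the exact expansion
$$J_N(w)-J_N(y)=J_N'(y)h+\tfrac12\|h\|_Q^2+\alpha\big(U_N(y),B(h)\big)_Q+\tfrac\alpha2\|v\|_Q^2. \tag{3.1}$$

**Lemma 3.1.** *Let Assumption 2.1 hold, and let $(y_N,u_N)$ solve $(\mathrm{OCP})_N$, $N<\infty$. Define*
$$\hat y_N=y_0+(1-\theta)(y_N-P_Ny_0),\qquad \hat u_N=U(\hat y_N),\qquad \theta=\frac{\|P_N^\perp y_0\|_1}{\gamma+\|P_N^\perp y_0\|_1}.$$
*Then $\hat y_N\in K$, and*
$$\|\hat y_N-y_N\|_Y+\|\hat u_N-u_N\|_Q\le C\sqrt T\,e^{-\rho N/2}.$$

*Proof.* We have $\hat y_N(0)=y_0$ and $\hat y_N=\theta y_0+(1-\theta)(y_N+P_N^\perp y_0)$. Hence
$$\|\hat y_N\|_1\le\theta(d-\gamma)+(1-\theta)(d+\|P_N^\perp y_0\|_1)=d .$$
The difference $h=\hat y_N-y_N$ equals $P_N^\perp y_0-\theta(y_N-P_Ny_0)$, and $\theta\le Ce^{-\rho N}$. Theorem 2.1 and (2.12)–(2.13) give $\|h(t)\|_2+\|h'(t)\|\le Ce^{-\rho N}$. Finally,
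$$\hat u_N-u_N=h'+\nu Ah+B(\hat y_N)-B(y_N)+P_N^\perp(B(y_N)-f),$$
and the right-hand side is estimated by (2.5), (2.12) and (2.13). $\square$

We can now prove the first main estimate.

**Theorem 3.1.** *Under Assumption 2.1, for all $N\ge1$ and $\tau\le1$,*
$$|J^*-J_N^*|\le CTe^{-\rho N/2},\qquad 0\le J^*_{N,\tau}-J_N^*\le CT\tau^2. \tag{3.2}$$
*Moreover, the pair $(\hat y_N,\hat u_N)$ satisfies the Navier–Stokes equations and the state constraint exactly, and*
$$0\le J(\hat y_N)-J^*\le CTe^{-\rho N/2}. \tag{3.3}$$

*Proof.* The constant competitor $P_Ny_0$ shows that $J_N^*\le CT$ for all $N\le\infty$. Note that $\sqrt{2J_N(w)}$ is a Hilbert norm of the pair $(w-z,\sqrt\alpha\,U_N(w))$. Lemma 3.1 therefore gives
$$J^*\le J(\hat y_N)\le J_N^*+CTe^{-\rho N/2}.$$
Conversely, let $y$ solve (OCP). Theorem 2.1 and (2.12)–(2.13) imply $\|P_N^\perp y(t)\|_2\le Ce^{-\rho N/2}$. By (2.15) and (2.5),
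$$J_N^*\le J_N(P_Ny)\le J^*+CTe^{-\rho N/2}.$$
This proves (3.3) and the first part of (3.2).

For the second part, $J_N^*\le J_{N,\tau}^*$ holds by inclusion. Let $w\in K_{N,\tau}$ be the nodal interpolant of $y_N$, and let $h=w-y_N$. Theorem 2.1 gives, almost everywhere,
$$\|h(t)\|\le C\tau^2,\qquad \|h'(t)\|+\|Ah(t)\|\le C\tau .$$
By (2.5), $\|U_N(w)-u_N\|_Q^2\le CT\tau^2$. Since $h(0)=h(T)=0$, equation (2.7) and Lemma 2.3 yield
$$|J_N'(y_N)h|=\alpha\Big|\int_0^Tm\,(Ay_N,h)\,dt\Big|\le CT\tau^2 .$$
Integration by parts gives $|(u_N,B(h))|\le\|\nabla u_N\|_{L^\infty}\|h\|^2\le C\|h\|^2$. Inserting these bounds in (3.1) completes the proof. $\square$

**Remark 3.1.** An accuracy $\varepsilon$ in the optimal cost per unit time is thus reached with $N$ of order $\rho^{-1}\log(C/\varepsilon)$, however long the horizon. We do not claim that $u_N$, applied in open loop to the exact equations, produces a state close to $y_N$. It is the exponentially small correction $\hat u_N-u_N$ that prevents truncation errors from being amplified.

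Nonconvex tracking problems can have several solutions [10], so an estimate of the cost does not by itself estimate the control. The next three lemmas supply the missing growth condition. The constants in the first two do not depend on $\rho$.

**Lemma 3.2.** *Suppose that $\|f(t)\|\le D$ and $\|z(t)\|\le2D$. Let $(y,u)$ solve $(\mathrm{OCP})_N$, $N\le\infty$. Let $0\le a<b\le T$ with $b-a\ge1$. Assume that $\|y(a)\|_1\le R$, and that $\|y(b)\|_1\le R$ or $b=T$. Then*
$$\int_a^b\|u\|^2\le C_R+C_0(b-a),\qquad C_0=(2+8\alpha^{-1})D^2,$$
*where $C_R$ is a polynomial in $R$, $\nu$ and $\alpha^{-1}$.*

*Proof.* With $\chi(s)=\max\{1-s,0\}$, replace $y$ on $(a,b)$ by
$$w(t)=\chi(t-a)e^{-(t-a)A}y(a)+\chi(b-t)e^{-(b-t)A}y(b),$$
omitting the second term if $b=T$. The two weights have sum at most one, so the resulting function belongs to $K_N$. On $(a,b)$ we have $\|w\|_1\le R$ and $\int(\|w'\|^2+\|Aw\|^2)\le cR^2$. Also $\|B(w)\|\le c_1R\|Aw\|$. Optimality of $y$ gives
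$$\int_a^b\|u\|^2\le2\int_a^b\big(\alpha^{-1}\|w\|^2+\|w'+\nu Aw+P_NB(w)\|^2\big)+C_0(b-a),$$
and the claim follows. $\square$

For an integer $L\ge1$, let $E_L$ be the span of the functions $\cos(\pi jt/T)\varphi(x)$ with $0\le j\le LT$ and $\varphi\in P_LH$. Its dimension is $n\le cL^4T$. Let $\Pi$ be the orthogonal projection of $L^2(0,T;H)$ onto $E_L$. Expansion in cosines and Fourier modes shows that
$$\|h-\Pi h\|_Q\le L^{-1}\|h\|_Y. \tag{3.4}$$

**Lemma 3.3.** *There are numbers $L$ and $C_*$, polynomially bounded in $\nu^{\pm1},\alpha^{\pm1},d,D$ and depending on nothing else, with the following property. Suppose that $T\ge1$, $\|f(t)\|\le D$ and $\|z(t)\|\le2D$. If $y$ solves $(\mathrm{OCP})_N$, $N\le\infty$, then for all $w\in K_N$,*
$$\|w-y\|_Y^2+\|U_N(w)-U_N(y)\|_Q^2\le C_*\big(J_N(w)-J_N^*+\|\Pi(w-y)\|_Q^2\big).$$

*Proof.* In this proof $C$ depends only on the listed parameters. With $h$ and $v$ as in (3.1),
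$$h'+\nu Ah=v-P_N(B(w)-B(y)),\qquad h(0)=0 .$$
By (2.5), interpolation and Young's inequality, $\|B(w)-B(y)\|\le\frac\nu2\|Ah\|+C\|h\|$. Thus (2.6) gives
$$\|h\|_Y^2\le C(\|v\|_Q^2+\|h\|_Q^2). \tag{3.5}$$

Divide $(0,T)$ into intervals $I$ of length between one and two, and put $R_I^2=\int_I(\|h'\|^2+\|Ah\|^2)$. Then $\max_I\|h\|_1^2\le2R_I^2$. Lemma 2.1 gives $\|B(h)\|\le c_1\|h\|_1\|h\|^{1/4}\|Ah\|^{3/4}$. Using Lemma 3.2 with $R=d$, we obtain for every $\delta\in(0,1]$
$$\int_I\big|(U_N(y),B(h))\big|\le CR_I^{7/4}\|h\|_{L^2(I;H)}^{1/4}\le\delta R_I^2+C\delta^{-7}\|h\|_{L^2(I;H)}^2 .$$
Sum over $I$, and use (3.1) with $J_N'(y)h\ge0$. This gives
$$\tfrac\alpha2\|v\|_Q^2\le J_N(w)-J_N^*+\alpha\delta\|h\|_Y^2+C\delta^{-7}\|h\|_Q^2 .$$
We combine this with (3.5) and choose $\delta$ polynomially small to get
$$\|h\|_Y^2+\|v\|_Q^2\le C\big(J_N(w)-J_N^*+\|h\|_Q^2\big).$$
Choosing $L^2\ge2C$ and applying (3.4) proves the lemma. $\square$

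Fix this $L$. Let $\psi_1,\dots,\psi_n$ be an orthonormal basis of $E_L$ consisting of functions of the product form above. Then $\|\psi_i(t)\|_{0,1/L}\le e\sqrt2\le4$. For $0<\sigma\le D$, let
$$\zeta=\sum_{i=1}^n\zeta_i\psi_i,\qquad \zeta_i\ \text{independent and uniform in }\Big[-\frac\sigma{4n},\frac\sigma{4n}\Big]. \tag{3.6}$$
Then $\|\zeta(t)\|_{0,1/L}\le\sigma$ for all $t$. If the original data satisfy Assumption 2.1, then Lemma 3.3 applies to the target $z+\zeta$. Moreover, the data $(y_0,f,z+\zeta)$ satisfy Assumption 2.1 with $D$ replaced by $2D$ and $\rho$ replaced by
$$\rho_*=\min\{\rho/2,\ 1/L\}.$$
Note that $1/\rho_*\le C$.

**Lemma 3.4.** *Let Assumption 2.1 hold, and fix $N\le\infty$ and $0<\beta<1$. With probability at least $1-\beta$, problem $(\mathrm{OCP})_N$ with target $z+\zeta$ has a unique solution $y$, and its functional $J_N^\zeta$ satisfies*
$$\|w-y\|_Y^2+\|U_N(w)-U_N(y)\|_Q^2\le\frac{CT^{7/2}}{\sigma\beta}\big(J_N^\zeta(w)-J_N^\zeta(y)\big)\qquad\forall\,w\in K_N .$$

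*Proof.* Up to a term independent of $w$, $J_N^\zeta(w)$ equals $J_N(w)-(w,\zeta)_Q$. The function
$$\Phi(\zeta)=\inf_{w\in K_N}\big[J_N(w)-(w,\zeta)_Q\big],\qquad\zeta\in E_L,$$
is concave and has Lipschitz constant at most $d\sqrt T$. Define the lower semicontinuous functions
$$\Theta_i(\zeta)=\sup_{\eta>0}\eta^{-2}\big[2\Phi(\zeta)-\Phi(\zeta+\eta\psi_i)-\Phi(\zeta-\eta\psi_i)\big].$$

On a line parallel to $\psi_i$, the negative second derivative of $\Phi$ is a nonnegative measure $\omega$ of mass at most $2d\sqrt T$. The bracket above is at most $\eta\,\omega((\zeta_i-\eta,\zeta_i+\eta))$. Hence $\Theta_i$ is at most twice the centered maximal function of $\omega$. The Hardy–Littlewood inequality states that this maximal function exceeds $s$ on a set of length at most $3\omega(\mathbb R)/s$. Therefore $\{\Theta_i>\kappa\}$ meets the line in a set of length at most $12d\sqrt T/\kappa$. By Fubini's theorem and a union bound,
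$$\mathbb P\big(\max_i\Theta_i(\zeta)>\kappa\big)\le\frac{24n^2d\sqrt T}{\sigma\kappa}.$$

Choose $\kappa$ so that the right-hand side equals $\beta$, and suppose that $\max_i\Theta_i(\zeta)\le\kappa$. Let $y$ be a solution, let $w\in K_N$, and put $\varepsilon=J^\zeta_N(w)-J^\zeta_N(y)$. For every real $\eta$,
$$\Phi(\zeta+\eta\psi_i)\le\Phi(\zeta)+\varepsilon-\eta(w,\psi_i)_Q,\qquad \Phi(\zeta-\eta\psi_i)\le\Phi(\zeta)+\eta(y,\psi_i)_Q .$$
Adding these inequalities gives $\eta(w-y,\psi_i)_Q\le\varepsilon+\kappa\eta^2$. Thus $(w-y,\psi_i)_Q^2\le4\kappa\varepsilon$, and
$$\|\Pi(w-y)\|_Q^2\le4n\kappa\varepsilon .$$
Since $n\le CT$, Lemma 3.3 gives the asserted inequality. Uniqueness is the case $\varepsilon=0$. $\square$

We arrive at the estimate for states and controls.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $0<\sigma\le D$ and $0<\beta<1$, and replace the target in all problems by $z+\zeta$, with $\zeta$ as in (3.6). With probability at least $1-\beta$, (OCP) has a unique solution $(y,u)$, and for all $N\geq1$ and all solutions $(y_N,u_N)$ of $(\mathrm{OCP})_N$,*
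$$\|y-y_N\|_Y+\|u-u_N\|_Q\le\frac{CT^{9/4}}{\sqrt{\sigma\beta}}\,e^{-\rho_*N/4}. \tag{3.7}$$
*For each fixed $N$, with probability at least $1-2\beta$, all solutions of $(\mathrm{OCP})_{N,\tau}$, on all partitions, satisfy*
$$\|y-y_{N,\tau}\|_Y+\|u-u_{N,\tau}\|_Q\le\frac{CT^{9/4}}{\sqrt{\sigma\beta}}\big(e^{-\rho_*N/4}+\tau\big). \tag{3.8}$$

*Proof.* Lemma 3.1 and Theorem 3.1 hold for every realization of $\zeta$, with $\rho_*$ in place of $\rho$. On the event given by Lemma 3.4 for $N=\infty$, take $w=\hat y_N$. Then (3.3) and Lemma 3.1 yield (3.7). For (3.8), intersect this event with the one given by Lemma 3.4 for the fixed $N$. Take $w=y_{N,\tau}$ there, and use the second estimate in (3.2). $\square$

For planar flows the optimal states obey an $H^1$-bound automatically, so our estimates extend to the classical unconstrained tracking problem.

**Corollary 3.1.** *Consider (2.1) and (2.2) on the two-dimensional torus without the state constraint. Let $T\ge1$, and let the data satisfy (2.3) with some radius. There is $d\ge D+1$, polynomially bounded in $\nu^{\pm1},\alpha^{-1},D$, such that the first estimate in (3.2) and the assertion of Theorem 3.2 concerning (3.7) hold, once $\rho$ is decreased to satisfy (2.4).*

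*Proof.* Planar fields form a subspace of $H$ that is preserved by all operators used above. The preceding proofs thus apply to the constrained planar problem. It suffices to show that, if $\|z(t)\|\le2D$, the unconstrained problems have solutions and all of them satisfy $\|y(t)\|_1\le d$. The constrained and unconstrained problems then have the same solutions.

In the plane, $(B(y),Ay)=0$. For $N\le\infty$, the function $X=\|y\|_1$ therefore satisfies
$$\nu(X^2)'+\nu^2X^2\le2\|u\|^2+2D^2. \tag{3.9}$$
This bounds minimizing sequences and gives existence. Lemma 3.2 holds without the constraint, with the same proof.

Let $y$ be a solution, put $R^2=D^2+\nu^{-2}(2D^2+2C_0+1)$, and fix $t_0\in[0,T]$. Let $a$ be the last time in $[0,t_0-1]$ with $X\le R$, or $a=0$ if $t_0<1$. Let $b$ be the first time in $[t_0+1,T]$ with $X\le R$, or $b=T$ if there is none. Then $b-a\ge1$, and $X>R$ on $(a,b)$ outside an interval of length two. Integrating (3.9) and using Lemma 3.2, we find
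$$\nu^2R^2(b-a-2)\le\nu R^2+2C_R+(2C_0+2D^2)(b-a).$$
Hence $b-a\le2C_R+(\nu+2\nu^2)R^2$. Integrating (3.9) over $(a,t_0)$ now bounds $X(t_0)$ polynomially, independently of $N$ and $T$. $\square$

## 4. A posteriori error estimates

In this section the target is not perturbed at random. We estimate instead how far the data must be changed for a discrete solution to become exact, or nearly so. Optimization algorithms generally find only stationary points, so we begin with these. Related estimates in terms of criticality measures are given in [20].

For a stationary point $y_N$ of $(\mathrm{OCP})_N$ with control $u_N$, define the residuals
$$r_1=P_N^\perp\big(B(y_N)-f\big),\qquad r_2=P_N^\perp\big(\alpha B'(y_N)^*u_N-z\big),$$
and the estimator
$$\eta_N=\|P_N^\perp y_0\|_1+\operatorname*{ess\,sup}_t\big(\|r_1(t)\|+\|r_2(t)\|\big).$$

**Theorem 4.1.** *Let Assumption 2.1 hold. Every stationary point $y_N$ of $(\mathrm{OCP})_N$ is an exact stationary point of (OCP), with the same control $u_N$, for the data*
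$$(P_Ny_0,\ f+r_1,\ z+r_2).$$
*The size $\eta_N$ of this change satisfies $\eta_N\le Ce^{-\rho N/5}$.*

*Proof.* The discrete state equation gives $y_N'+\nu Ay_N+B(y_N)=f+r_1+u_N$. Let $\tilde J$ be the functional of (OCP) for the changed data, let $w$ be feasible for these data, and put $h=w-y_N$. Splitting $h=P_Nh+P_N^\perp h$, we obtain
$$\tilde J'(y_N)h=J_N'(y_N)(P_Nw-y_N)+\big(\alpha B'(y_N)^*u_N-z-r_2,\ P_N^\perp h\big)_Q .$$
The last term vanishes by the definition of $r_2$. The first is nonnegative because $P_Nw\in K_N$.

By Theorem 2.1, (2.12) and Lemma 2.1,
$$\|B(y_N)\|_{0,\rho/5}+\|B'(y_N)^*u_N\|_{0,\rho/5}\le C$$
for almost every $t$. The bound on $\eta_N$ follows from (2.3) and (2.13). $\square$

Global optimality is also retained, at a slightly smaller rate. The proof uses a quadratic perturbation, as in the variational principle of Borwein and Preiss [5].

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $(y_N,u_N)$ solve $(\mathrm{OCP})_N$. With $(\hat y_N,\hat u_N)$ from Lemma 3.1, put*
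$$\vartheta=e^{-\rho N/6},\qquad \tilde z=z+\vartheta(\hat y_N-z),\qquad \tilde f=f+\vartheta\hat u_N .$$
*Then every solution $(\tilde y,\tilde u)$ of (OCP) with the data $(y_0,\tilde f,\tilde z)$ satisfies*
$$\|\tilde z-z\|_Q+\|\tilde f-f\|_Q+\|\tilde y-y_N\|_Q+\|\tilde u-u_N\|_Q\le C\sqrt T\,e^{-\rho N/6}.$$

*Proof.* The bounds on the data follow from $J(\hat y_N)\le CT$. Keep the notation $U$ and $J$ for the original data, and let
$$\mathcal D(w)=\tfrac12\|w-\hat y_N\|_Q^2+\tfrac\alpha2\|U(w)-\hat u_N\|_Q^2 .$$
Expanding the squares shows that the functional for the changed data equals $(1-\vartheta)J+\vartheta\mathcal D$, up to a constant. Compare $\tilde y$ with $\hat y_N$ and use (3.3):
$$\vartheta\,\mathcal D(\tilde y)\le(1-\vartheta)\big(J(\hat y_N)-J(\tilde y)\big)\le CTe^{-\rho N/2}.$$
Thus $\mathcal D(\tilde y)\le CTe^{-\rho N/3}$. Since $\tilde u=U(\tilde y)-\vartheta\hat u_N$, Lemma 3.1 completes the proof. $\square$

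## 5. Conclusions and future works

For periodic three-dimensional Navier–Stokes flow with analytic data and control on the whole domain, the $H^1$-norm state constraint does not destroy spectral accuracy in space. It yields a radius of analyticity that is uniform in time, and error estimates whose constants are polynomial in the Reynolds number. The estimates for the optimal cost and the backward error hold for all data satisfying Assumption 2.1. The forward estimate for the control is proved only after a small random perturbation of the target.

Several questions remain open. We have not optimized the polynomial exponents, reported numerical experiments, or studied the cost of finding a global minimizer of the discrete problem. Our maximum principle uses Fourier multipliers, and our comparison arguments use control on the whole domain. No-slip walls, where graded $hp$ spectral elements are a natural choice, and localized controls will both need further ideas.
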